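# Limiting Spectral Distribution of the Affine Equivariant Multivariate Kendall-τ: A Phase Transition at p/n = 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matrix $V_n$ for which the data $V_n^{-1/2}X_i$ have multivariate Kendall-τ matrix exactly $I/p$. This is Dümbgen's estimator of shape. For elliptical samples with $p/n\to y\in(0,1)$, we determine its limiting spectral distribution without moment assumptions. The limit is a Marčenko–Pastur law only when the radius is asymptotically constant, and it has a phase transition at $y=1/2$. Below this value, all eigenvalues stay in an explicit interval whatever the radii, and the interval is optimal. Above it, the spectrum has the same tail index as that of the sample covariance matrix. At $n=2p$, an observation with large squared radius $r$ produces an eigenvalue of order $\sqrt r$.

## 1 Introduction

### 1.1 Background

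When the dimension is proportional to the sample size, sample covariance eigenvalues spread out according to the Marčenko–Pastur law [17]. For elliptical data the limit also depends on the radial distribution [9], and heavy tails make its support unbounded.

Robust matrices are expected to remove this effect. Bouchaud et al. [2] obtained a compactly supported limit for the Spearman matrix of a scale mixture. Couillet, Pascal and Silverstein [4] approximated Maronna's M-estimators by weighted sample covariance matrices. Zhang, Cheng and Singer [22] proved the Marčenko–Pastur law for Tyler's estimator, which does not depend on the radii at all; see also [18]. These results on M-estimators assume a known center.

The multivariate Kendall-τ matrix $K_n$ [3, 11] needs no center, since it uses the directions of pairwise differences. Wu [21] showed that, for linear images of independent components with finite fourth moment, a multiple of $K_n$ has the same limiting spectrum as the sample covariance matrix. Thus even the true whitening map leaves the spectrum of $K_n$ spread out. We ask the inverse question: *what is the spectrum of the data-dependent linear map that makes $K_n$ exactly scalar?*

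That map is $V_n^{-1/2}$, where $V_n$ is the estimator of Dümbgen [6], who analyzed it for $p/n\to0$. Dümbgen and Tyler [8] showed that the corresponding functional has breakdown point $1-\sqrt{1-1/p}$; see [7] for a survey. To our knowledge, the spectrum of $V_n$ has not been determined in the proportional regime, even for Gaussian data. The results of [4, 18, 22] do not apply, because $V_n$ is defined implicitly through $\binom n2$ dependent vectors.

We find the limiting spectrum for every radial law, and show that $V_n$ loses its robustness to heavy tails exactly at $y=1/2$. Our leave-out computations follow the pattern of [4]. The use of a spectral gap to control the solution of Tyler's equation is due to Kwok, Lau and Ramachandran [13] and Franks and Moitra [10]. The new work is to construct an approximate solution for pairwise differences and to prove its stability when the weights are unbounded.

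### 1.2 Notation and Preliminaries

Throughout, $p/n\to y\in(0,1)$ and
$$X_i=\mu+\sqrt{r_i}\,\Sigma^{1/2}U_i,\qquad i=1,\dots,n.$$
Here $\Sigma\succ0$, and the $U_i$ are independent and uniform on the unit sphere of $\mathbb R^p$. The squared radii $0<r_1\le\dots\le r_n$ are deterministic and may depend on $n$. Random radii independent of the $U_i$ are covered by conditioning. Some results use the following condition.

**(R)** The empirical law of $r_1,\dots,r_n$ converges weakly to the law of a random variable $R$ with values in $(0,\infty)$.

For a pair $e=\{i<j\}$ write $X_e=X_i-X_j$, and put $\theta=p/\binom n2$. Then $pK_n=\theta\sum_eX_eX_e^T/\|X_e\|^2$. The data $V_n^{-1/2}X_i$ have Kendall-τ matrix $I/p$ exactly when
$$V_n=\theta\sum_e\frac{X_eX_e^T}{X_e^TV_n^{-1}X_e}.\tag{1.1}$$

A positive definite solution exists, and is unique up to scale, if every subspace of dimension $0<k<p$ contains fewer than $\binom n2k/p$ of the $X_e$ ([12]; [10, Theorem 2.1]). This holds almost surely for $2\le p<n$. Indeed, the differences along any forest with at most $p$ edges are almost surely linearly independent, so such a subspace contains at most $\binom{k+1}2$ differences. We fix the scale by
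$$\operatorname{tr}(V_n^{-1}\Sigma)=p.$$
The eigenvalues of $\Sigma^{-1}V_n$ do not depend on $\mu$ or $\Sigma$. **We therefore take $\mu=0$ and $\Sigma=I$.**

Define deterministic numbers $q_i>0$ by
$$q_i=r_i(1-\ell_i),\qquad \ell_i=\theta\sum_{j\ne i}\pi_{ij},\qquad \pi_{ij}=\frac{q_i}{q_i+q_j}.\tag{1.2}$$
Lemma 3.2 shows that this system has a unique solution. The $\ell_i$ are rescaled expected scores in a Bradley–Terry tournament with strengths $q_i$. Put
$$t_i=\frac{\ell_i}{1-\ell_i},\qquad w_{ij}=\frac{\theta}{q_i+q_j},\qquad S=\sum_it_iU_iU_i^T,\qquad W=\sum_ew_eX_eX_e^T.$$
Note that $1+t_i=r_i/q_i$.

**Notation.**

- $F^A$ is the empirical spectral distribution of $A$. The Stieltjes transform of $F$ is $m(z)=\int(x-z)^{-1}dF(x)$.
- $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\preceq$ is the positive semidefinite order.
- $\varepsilon=\sqrt{\log n/n}$, $\delta=(1-y)/4$ and $n_0=\lfloor\delta n\rfloor+1$.
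- The positive constants $c,C$ depend only on $y$, and $n$ is taken large.
- "With high probability" (w.h.p.) means with probability $1-O(n^{-2})$. Almost surely, such events hold for all large $n$.

## 2 Main Results

**Theorem 2.1 (The limiting spectral distribution).** *Assume (R). There is a unique function $q:(0,\infty)\to(0,\infty)$ such that*
$$\frac{q(r)}r+L(q(r))=1,\qquad L(x)=2y\,\mathbb E\frac{x}{x+q(R)}.\tag{2.1}$$
*Put $t(r)=r/q(r)-1$. Almost surely, $F^{V_n}$ converges weakly to the distribution $F$ whose Stieltjes transform is the unique solution $m\in\mathbb C^+$ of*
$$z=-\frac1m+\frac1y\,\mathbb E\frac{t(R)}{1+m\,t(R)},\qquad z\in\mathbb C^+.\tag{2.2}$$
*The limit is a Marčenko–Pastur law of ratio $y$ if and only if $R$ is constant. Its variance parameter is then $1/(1-y)$.*

**Theorem 2.2 (The tail of the limit).** *Assume (R). For every $\eta\in(0,1)$ and all large $x$,*
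$$\mathbb P\big(t(R)>(1+\eta)x\big)\le y\,(1-F(x))\le\mathbb P\big(t(R)>(1-\eta)x\big).$$
*As $r\to\infty$:*

1. *If $y<1/2$, then $t(r)\uparrow 2y/(1-2y)$.*
2. *If $y=1/2$ and $\mathbb E\sqrt R<\infty$, then $\bar q=\mathbb Eq(R)$ is finite and $t(r)\sim\sqrt{r/\bar q}$.*
3. *If $y>1/2$, then $t(r)\sim r/q_*$, where $q_*$ is the solution of $L(q_*)=1$.*

**Theorem 2.3 (Approximation in norm).** *For arbitrary radii, put $\gamma_n=\max\{1-\ell_n,\ q_{n_0}/q_n\}$. If $\eta_n=\varepsilon\log n/\gamma_n\to0$, then w.h.p.*
$$(1-C\eta_n)W\preceq V_n\preceq(1+C\eta_n)W.$$

For $y<1/2$ define
$$\psi(m)=-\frac1m+\frac1{y(m-1)}-\frac{\log(1+2y(m-1))}{2y^2(m-1)^2},$$
$$a_y=\max_{m>1}\psi(m)>0,\qquad b_y=\min_{1-\frac1{2y}<m<0}\psi(m).$$

**Theorem 2.4 (The extreme eigenvalues).** *The following statements hold almost surely.*

1. *Let $y<1/2$. For every choice of radii,*
$$a_y\le\liminf\lambda_{\min}(V_n)\le\limsup\lambda_{\max}(V_n)\le b_y.$$
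*For $r_i=2^i$, the two extreme eigenvalues converge to $a_y$ and $b_y$.*
2. *Let $y=1/2$. Assume (R), $r_n\to\infty$, and $\sup_nn^{-1}\sum_ir_i^\beta<\infty$ for some $\beta>1$. With $\Delta_n=1-2p/n$,*
$$\lambda_{\max}(V_n)\sim\frac{2}{\Delta_n+\sqrt{\Delta_n^2+4\bar q/r_n}}.$$
3. *Let $y>1/2$. Assume (R) and $r_n\to\infty$. Then $\lambda_{\max}(V_n)\sim r_n/q_*$.*

**Remark 2.1.** Part 2 identifies the critical window as $|p/n-1/2|\asymp r_n^{-1/2}$. At $n=2p$ it gives $\lambda_{\max}(V_n)\sim\sqrt{r_n/\bar q}$.

## 3 Proofs

### 3.1 Auxiliary Lemmas

Write $U_i=Z_i/\|Z_i\|$ with independent $Z_i\sim N(0,I/p)$. Let $U$ and $Z$ be the matrices with these columns. For a probability measure $\nu$ on $[0,\infty)$, put
$$z_\nu(m)=-\frac1m+\frac1y\int\frac{\tau}{1+m\tau}\,d\nu(\tau).$$
We first collect the published results that we use.

**Lemma 3.1.** *Let $\tau_1,\dots,\tau_n\ge0$ be deterministic, with empirical law converging to $\nu$, and let $A_n=\sum_i\tau_iZ_iZ_i^T$.*

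*(a) [5] The $\min(k,p)$ singular values of a $k\times p$ standard Gaussian matrix lie between $|\sqrt k-\sqrt p|-u$ and $\sqrt k+\sqrt p+u$ with probability at least $1-2e^{-u^2/2}$.*

*(b) [17, 19] Almost surely $F^{A_n}\to F_\nu$, whose Stieltjes transform is the unique solution in $\mathbb C^+$ of $z=z_\nu(m)$.*

*(c) [20] If $x>0$ is outside $\operatorname{supp}F_\nu$, then $-1/m(x)\notin\operatorname{supp}\nu$ and $x=z_\nu(m(x))$. Conversely, if $m\ne0$ is real, $-1/m\notin\operatorname{supp}\nu$ and $z_\nu'(m)>0$, then $z_\nu(m)\notin\operatorname{supp}F_\nu$.*

*(d) [1] Suppose the $\tau_i$ are uniformly bounded. Define $F_n$ as $F_\nu$, with $y$ and $\nu$ replaced by $p/n$ and the empirical law of the $\tau_i$. Suppose $[a,b]\subset(0,\infty)$ has a neighborhood disjoint from $\operatorname{supp}F_n$ for all large $n$. Then, with probability tending to one, $A_n$ has no eigenvalue in $[a,b]$.*

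By (a), w.h.p.
$$\max_i\big|\|Z_i\|-1\big|\le C\varepsilon,\qquad\|U\|\le C,\qquad\|U-Z\|\le C\varepsilon.\tag{3.1}$$

**Lemma 3.2 (The deterministic weights).**

*(a) System (1.2) has a unique positive solution. Both $q_i$ and $\ell_i$ are nondecreasing in $i$, $\sum_i\ell_i=p$, and $0<\ell_i<\min(1,2p/n)$. Moreover,*
$$t_i\le C\quad(i\le2\delta n),\qquad t_i\ge\ell_i\ge c\quad(i>\delta n).\tag{3.2}$$

*(b) For every convex $\varphi$ on $[0,2p/n]$, we have $\sum_i\varphi(\ell_i)\le\sum_i\varphi(\theta(i-1))$.*

*(c) Under (R), equation (2.1) has a unique solution, and $q$ and $t$ are continuous and strictly increasing. The empirical laws of $(q_i)$ and $(t_i)$ converge to those of $q(R)$ and $t(R)$, and $\max_i|\ell_i-L(q_i)|\to0$.*

*Proof.* (a) With $x_i=\log q_i$, system (1.2) says that $x$ is a critical point of
$$\sum_i(e^{x_i}/r_i-x_i)+\theta\sum_{i<j}\log(e^{x_i}+e^{x_j}).$$
This function is strictly convex. It is also coercive, being at least $\sum_i(e^{x_i}/r_i-(1-p/n)x_i)$. So there is exactly one solution.

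We have $\ell_i=L_n(q_i)$ for the increasing function $L_n(x)=\theta\sum_jx/(x+q_j)-\theta/2$. Since $r_i=q_i/(1-L_n(q_i))$, the $q_i$ and $\ell_i$ are ordered as the $r_i$. The identity $\pi_{ij}+\pi_{ji}=1$ gives $\sum_i\ell_i=p$. Also $\ell_i<(n-1)\theta=2p/n$, and $\ell_i<1$ because $q_i>0$. Monotonicity gives
$$\theta(i-1)/2\le\ell_i\le p/(n-i+1),$$
which implies (3.2).

(b) This is Landau's argument for tournament scores [14]. Any $k$ of the $\ell_i$ sum to at least $\theta\binom k2$, with equality for $k=n$. Hence $(\ell_i)$ is majorized by $(\theta(i-1))$, and the Hardy–Littlewood–Pólya inequality [16] applies.

(c) By (3.2), $c\min(r_i,r_{n_0})\le q_i\le r_i$. So the empirical laws of $(q_i)$ are tight in $(0,\infty)$. Suppose they converge along a subsequence to the law of $Q$. Then the monotone functions $L_n$ converge uniformly to $L(x)=2y\,\mathbb E[x/(x+Q)]$.

Let $q(r)$ be the root of $x/r+L(x)=1$. Both $q$ and $t=L(q)/(1-L(q))$ are continuous and strictly increasing, and
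$$|q_i-q(r_i)|/r_i\le\|L_n-L\|_\infty.$$
Thus $Q$ has the law of $q(R)$, equation (2.1) holds, and all the assertions of convergence hold along the subsequence.

It remains to prove uniqueness. Let $q,\tilde q$ be two solutions, and let $D=\{q>\tilde q\}$. Put $\pi(r,s)=q(r)/(q(r)+q(s))$, and define $\tilde\pi$ likewise. Subtracting the equations gives, for an independent copy $R'$ of $R$,
$$\mathbb E\Big[\frac{q(R)-\tilde q(R)}R;\,R\in D\Big]+2y\,\mathbb E\big[(\pi-\tilde\pi)(R,R');\,R\in D\big]=0.$$
In the second term, the part $R'\in D$ vanishes by antisymmetry, and the part $R'\notin D$ is nonnegative. Hence $\mathbb P(R\in D)=0$. By symmetry $q(R)=\tilde q(R)$ almost surely. The two functions $L$ then coincide, so $q=\tilde q$. ∎

Let $S^+=\sum_i(1+t_i)U_iU_i^T$, and let $S^{(ij)}$ be $S$ with the terms $i,j$ removed. Expanding the differences gives
$$W=S-\sum_{i\ne j}w_{ij}X_iX_j^T=S+\frac\theta2S^+-\sum_{i,j}\frac{\theta\,X_iX_j^T}{q_i+q_j}.\tag{3.3}$$
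The Cauchy matrix $(1/(q_i+q_j))$ is positive semidefinite, and hence so is the last sum.

**Lemma 3.3 (Lower bounds).** *For arbitrary radii, w.h.p.:*

*(a) $S^{(ij)}\succeq cI$ for all $i,j$, and $S^+\preceq CS$.*

*(b) $\sum_{e\in E}w_eX_eX_e^T\succeq cI$ for every set $E$ that omits at most $cn^2$ pairs.*

*(c) $cS\preceq W\preceq(1+C/n)S$.*

*Proof.* Let $J=\{i\le\delta n\}$. Consider sets $D\subset J^c$ that omit at most $\delta'n$ elements of $J^c$, where $\delta'\le\delta$. They satisfy $|D|\ge(1+y)n/2$.

Take the matrix with rows $Z_i^T$, $i\in D$, and project its columns orthogonally to $(r_i^{-1/2})_{i\in D}$. The result is isometric to a $(|D|-1)\times p$ Gaussian matrix. By Lemma 3.1(a), its smallest singular value is at least $c$ with probability $1-2e^{-cn}$. For small $\delta'$, a union bound over $D$ and (3.1) give, w.h.p.,
$$\sum_{i\in D}(z^TU_i-a\,r_i^{-1/2})^2\ge c\|z\|^2\qquad\text{for all such }D,\ z\in\mathbb R^p,\ a\in\mathbb R.\tag{3.4}$$
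Taking $a=0$ and using (3.2) bounds $S^{(ij)}$ below. Since $S^+=S+UU^T$, part (a) follows.

For $i\notin J$ and $j\in J$ we have $w_{ij}\ge\theta/(2q_i)\ge\theta/(2r_i)$. Hence
$$w_{ij}\big(z^T(X_i-X_j)\big)^2\ge\frac\theta2\big(z^TU_i-r_i^{-1/2}z^TX_j\big)^2.$$
If $E$ omits at most $\delta\delta'n^2/4$ pairs, then at least half of the $j\in J$ lie in at most $\delta'n$ omitted pairs. Apply (3.4) for each such $j$ and sum. As $\theta|J|\ge c$, this proves (b).

For (c), put $f_i=z^TX_i/\sqrt{q_i}$, so that $\sum_if_i^2=z^TS^+z$. For $i\notin J$ and $j\in J$,
$$f_i^2\le(4/\theta)\,w_{ij}\big(z^T(X_i-X_j)\big)^2+2f_j^2.$$
Averaging over $j$ and summing over $i$ gives $z^TS^+z\le Cz^TWz+C\sum_{j\in J}f_j^2$. By (3.1), (3.2) and (b), the last sum is at most $C\|z\|^2\le Cz^TWz$. This proves the lower bound. The upper bound follows from (3.3) and (a). ∎

Now define
$$v_i=\sqrt{1+t_i}\,S^{-1/2}U_i,\qquad G_{ij}=v_i^Tv_j,\qquad B=I-S^{-1/2}WS^{-1/2}.$$
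Then $\sum_i\ell_iv_iv_i^T=I$, and w.h.p. $\sum_iv_iv_i^T\preceq CI$. Put $\sigma_i=\ell_i(1-\ell_i)$. For $\alpha\in\mathbb R^n$, let $\bar\alpha=\sum_i\sigma_i\alpha_i/\sum_i\sigma_i$ and
$$\mathcal G(\alpha)=\sum_{i<j}\ell_i\ell_jG_{ij}^2(\alpha_i-\alpha_j)^2,\qquad\mathcal D(\alpha)=\theta\sum_{i<j}\pi_{ij}\pi_{ji}(\alpha_i-\alpha_j)^2.$$

**Lemma 3.4 (The whitened sample).** *For arbitrary radii, w.h.p.:*

*(a) $p^{-1}\operatorname{tr}S^{-1}=1+O(\varepsilon)$, and every entry of $G-I$ is $O(\varepsilon)$.*

*(b) $\mathcal G(\alpha)\ge c\sum_i\sigma_i(\alpha_i-\bar\alpha)^2$ for all $\alpha$.*

*(c) $\|B\|_F\le C$ and $\max_i\|Bv_i\|\le C\varepsilon$.*

*Proof.* Fix $i\ne j$. Put $M=(S^{(ij)})^{-1}$, $Y=(U_i,U_j)$, $\Gamma=Y^TMY$ and $T=\operatorname{diag}(t_i,t_j)$. The resolvent identity gives
$$Y^TS^{-1}=(I+\Gamma T)^{-1}Y^TM,\qquad Y^TS^{-1}Y=(\Gamma^{-1}+T)^{-1}.\tag{3.5}$$

(a) Let $s_0=p^{-1}\operatorname{tr}S^{-1}$. The matrix $M$ is independent of $Y$. It satisfies $0\le\operatorname{tr}M-\operatorname{tr}S^{-1}\le2\|M\|$, and $\|M\|\le C$ w.h.p. Concentration on the sphere, conditionally on $M$, shows that w.h.p. for all pairs
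$$s_-I\preceq\Gamma\preceq s_+I,\qquad s_\pm=\max(s_0\pm C\varepsilon,0).$$
By (3.5), $U_i^TS^{-1}U_i$ lies between $s_-/(1+t_is_-)$ and $s_+/(1+t_is_+)$. But
$$\sum_it_iU_i^TS^{-1}U_i=p=\sum_i\frac{t_i}{1+t_i}.$$
This forces $s_-\le1\le s_+$. Hence $s_0=1+O(\varepsilon)$ and $\Gamma=I+O(\varepsilon)$. The $\{i,j\}$ block of $G$ equals
$$(I+T)^{1/2}(\Gamma^{-1}+T)^{-1}(I+T)^{1/2}=I+O(\varepsilon),$$
uniformly in $T\succeq0$.

(b) For $k\ne i,j$, put $a_k=\sqrt{t_k}MU_k$ and $\zeta_k=Y^Ta_k$. Then $\sum_ka_ka_k^T=M$ and $\sum_k\|\zeta_k\|^2=\operatorname{tr}\Gamma\le3$. Condition on the $U_k$, $k\ne i,j$, and consider
$$\Phi(Y)=\Big(\sum_{k\ne i,j}\min\{(U_i^Ta_k)^2,(U_j^Ta_k)^2\}\Big)^{1/2}.$$
This function is $\|M\|^{1/2}$-Lipschitz. By rotation invariance, $\mathbb E\Phi^2\ge c\operatorname{tr}M/p$. When $\|M\|\le C$ and $\operatorname{tr}M\ge p/2$, concentration therefore gives $\Phi\ge c$ with conditional probability $1-Ce^{-cn}$.

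Let $\xi_{ik}=(1+t_i)\sqrt{t_k}\,U_i^TS^{-1}U_k$. Since $(I+\Gamma T)(I+T)^{-1}=I+O(\varepsilon)$, formula (3.5) gives $(\xi_{ik},\xi_{jk})^T=(I+O(\varepsilon))\zeta_k$. Thus w.h.p., for all $i\ne j$,
$$\sum_{k\ne i,j}\min(\xi_{ik}^2,\xi_{jk}^2)\ge c.$$
With $D_i=\sum_k\xi_{ik}^2(\alpha_i-\alpha_k)^2$, it follows that $c(\alpha_i-\alpha_j)^2\le2D_i+2D_j$. Multiplying by $\sigma_i\sigma_j$ and summing gives
$$c\sum_i\sigma_i(\alpha_i-\bar\alpha)^2\le2\sum_i\sigma_iD_i.$$
The right side equals $4\mathcal G(\alpha)$, because $\sigma_i\xi_{ik}^2=\ell_i\ell_kG_{ik}^2$.

(c) By (3.3), $B=\mathcal VA\mathcal V^T$, where $\mathcal V=(v_1,\dots,v_n)$, $A_{ii}=0$, and $A_{ij}=\theta\sqrt{\pi_{ij}\pi_{ji}}\le\theta/2$. Since $\|\mathcal V\|\le C$, we get $\|B\|_F\le C$.

Next, $Bv_j$ is $\mathcal V$ times the $j$th column of $AG$. Multiplying the $U_l$ by independent random signs preserves their law and leaves $S$ unchanged. It multiplies $G_{lj}$ by the signs with indices $l$ and $j$. Hoeffding's inequality therefore gives, w.h.p. for all $k,j$,
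$$|(AG)_{kj}|\le C\theta\sqrt{\log n}\,\Big(\sum_lG_{lj}^2\Big)^{1/2}\le C\sqrt{\log n}/n.$$
Summing the squares over $k$ proves the claim. ∎

Put $\Theta=(I-B)^{-1/2}S^{-1/2}$, so that $\Theta W\Theta^T=I$. Define $u_i=(I-B)^{-1/2}v_i$ and
$$b_e=\sqrt{w_e}\,\Theta X_e=\sqrt\theta\,(\sqrt{\pi_{ij}}\,u_i-\sqrt{\pi_{ji}}\,u_j).$$
The spectrum of $I-B$ lies in $[c,2]$ by Lemma 3.3(c). So $\|u_i-v_i\|\le C\|Bv_i\|\le C\varepsilon$, and Lemma 3.4(a) yields
$$\sum_eb_eb_e^T=I,\qquad\|b_e\|^2=\theta(1+O(\varepsilon))\quad\text{uniformly in }e.\tag{3.6}$$
Thus $W$ solves (1.1) approximately. To study stability, define for symmetric $H$
$$\mathcal T(H)=\sum_e\frac{b_e^THb_e}{\|b_e\|^2}\,b_eb_e^T,\qquad\mathcal Q(H)=\operatorname{tr}(H\mathcal T(H)).$$

**Lemma 3.5 (An energy identity).** *W.h.p. the following holds for all symmetric $H$. With $\alpha_i=v_i^THv_i$ and $H'=\sum_i\ell_i\alpha_iv_iv_i^T$,*
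$$\mathcal Q(H)=\sum_i\ell_i\alpha_i^2-\mathcal D(\alpha)+O(\varepsilon)\|H\|_F^2,\tag{3.7}$$
$$\|H\|_F^2-\mathcal Q(H)=\|H-H'\|_F^2+\mathcal G(\alpha)+\mathcal D(\alpha)+O(\varepsilon)\|H\|_F^2.\tag{3.8}$$

*Proof.* Let $d_i=u_i^THu_i-\alpha_i=(u_i-v_i)^TH(u_i+v_i)$. Both $\sum_iv_iv_i^T$ and $\sum_iu_iu_i^T$ are bounded, so
$$\|\alpha\|\le C\|H\|_F,\qquad\|d\|\le C\varepsilon\|H\|_F,\qquad\sum_{i,j}(u_i^THu_j)^2\le C\|H\|_F^2.$$
Now
$$b_e^THb_e/\theta=(\pi_{ij}\alpha_i+\pi_{ji}\alpha_j)+(\pi_{ij}d_i+\pi_{ji}d_j)-2\sqrt{\pi_{ij}\pi_{ji}}\,u_i^THu_j.$$
In the norm $(\theta\sum_ex_e^2)^{1/2}$, the last two terms are $O(\varepsilon)\|H\|_F$. The first term has squared norm exactly $\sum_i\ell_i\alpha_i^2-\mathcal D(\alpha)$. With (3.6), this proves (3.7).

Since $\sum_j\ell_jG_{ij}^2=G_{ii}$, every $\alpha\in\mathbb R^n$ satisfies
$$\Big\|\sum_i\ell_i\alpha_iv_iv_i^T\Big\|_F^2=\sum_i\ell_iG_{ii}\alpha_i^2-\mathcal G(\alpha).\tag{3.9}$$
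Also $\operatorname{tr}(HH')=\sum_i\ell_i\alpha_i^2$. Expanding $\|H-H'\|_F^2$ and using $G_{ii}=1+O(\varepsilon)$ and (3.7) gives (3.8). ∎

### 3.2 Proofs of the Main Theorems

We work on the intersection of the high-probability events above. For any $\kappa>0$, the matrix $\Omega=(\kappa\,\Theta V_n\Theta^T)^{-1}$ satisfies, by (1.1),
$$\Omega^{-1}=\sum_e\frac{b_eb_e^T}{s_e},\qquad s_e=\frac{b_e^T\Omega b_e}{\theta}.\tag{3.10}$$
The eigenvalues of $\Omega^{-1}$ are those of $\kappa W^{-1}V_n$. Taking the trace against $\Omega f(\Omega)$ shows that, for every function $f$,
$$\operatorname{tr}f(\Omega)=\theta\sum_e\frac{b_e^T\Omega f(\Omega)b_e}{b_e^T\Omega b_e}.\tag{3.11}$$

#### 3.2.1 Proof of Theorem 2.1

**Step 1. A bounded function of $\Omega$.** Let $f(\omega)=\omega/(1+\omega)$ and $H=f(\Omega)$. Choose $\kappa$ so that $\operatorname{tr}H=p/2$.

Let $\mathbb E_e$ denote expectation under the spectral measure of $\Omega$ at the unit vector $b_e/\|b_e\|$. By (3.11) and (3.6),
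$$\theta\sum_e\frac{\mathbb E_e[\omega f(\omega)]}{\mathbb E_e\omega}=\operatorname{tr}H=\theta\sum_e\mathbb E_ef(\omega)+O(\varepsilon p).$$
For $x>0$ we have $|\omega-x|\ge x|f(\omega)-f(x)|$. Taking $x=\mathbb E_e\omega$ gives
$$\operatorname{Cov}_e(\omega,f(\omega))=\mathbb E_e[(\omega-x)(f(\omega)-f(x))]\ge x\operatorname{Var}_ef(\omega).$$
Consequently
$$\|H\|_F^2-\mathcal Q(H)=\sum_e\|b_e\|^2\operatorname{Var}_ef(\omega)=O(\varepsilon p).$$

**Step 2. Most eigenvalues of $\Omega$ are close to 1.** By (3.8) and Lemma 3.4(b),
$$\|H-H'\|_F^2+\sum_i\sigma_i(\alpha_i-\bar\alpha)^2=O(\varepsilon p).$$
Here $0\le\alpha_i\le2$ and $\ell_i=(1+t_i)\sigma_i$. The empirical laws of $(t_i)$ are tight, so $\sum_i\ell_i(\alpha_i-\bar\alpha)^2=o(p)$. Applying (3.9) to $(\alpha_i-\bar\alpha)$ gives $\|H'-\bar\alpha I\|_F^2=o(p)$. Since $\operatorname{tr}H=p/2$,
$$\|H-\tfrac12I\|_F^2\le\|H-\bar\alpha I\|_F^2=o(p).$$
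Hence all but $o(p)$ eigenvalues of $\Omega$ are $1+o(1)$.

**Step 3. Asymptotics.** By Step 2 and $\|B\|_F\le C$, the quadratic forms of $\kappa V_n$, $W$ and $S$ agree up to factors $1+o(1)$ on a subspace of codimension $o(p)$. By the Courant–Fischer theorem, they have the same limiting spectral distribution. By (3.1), Lemma 3.2(c) and Lemma 3.1(b), this distribution is $F$.

**Step 4. Normalization.** Apply (3.11) to the indicator of $(2,\infty)$. The left side is $o(p)$. So for all but $o(n^2)$ pairs, the eigenvalues above 2 contribute at most half of $b_e^T\Omega b_e$. For these pairs $b_e^T\Omega b_e\le4\|b_e\|^2$, and thus $s_e\le5$.

Lemma 3.3(b) now gives $\kappa V_n=\sum_ew_eX_eX_e^T/s_e\succeq cI$. Since also $S\succeq cI$,
$$\frac1\kappa=\frac1p\operatorname{tr}(\kappa V_n)^{-1}\to\int\frac{dF(x)}x=\lim\frac1p\operatorname{tr}S^{-1}=1.$$
Therefore $F^{V_n}\to F$.

Finally, (2.2) determines the Stieltjes transform of $t(R)$ on an open set, so $F$ determines the law of $t(R)$. The Marčenko–Pastur law of ratio $y$ and variance parameter $\sigma^2$ corresponds to $t(R)\equiv y\sigma^2$. As $t$ is strictly increasing, this happens exactly when $R$ is constant. In that case (2.1) gives $t(R)=y/(1-y)$. ∎

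#### 3.2.2 Proof of Theorem 2.2

Let $h(x)=\mathbb P(t(R)>x)$, and let $x$ be a continuity point with $h(x)<y$. The matrix $\sum_{t_i>x}U_iU_i^T$ has rank $(h(x)+o(1))n$. By Lemma 3.1(a) and (3.1), its nonzero eigenvalues lie between $(1\mp\sqrt{h(x)/y})^2+o(1)$. For large $x$, the matrix $S$ therefore has at least $(h(x)+o(1))n$ eigenvalues above $(1-\eta)x$.

Fix a continuity point $K$ with $(1+\sqrt{h(K)/y})^2<1+\eta/2$. Splitting the sum at $K$ gives, for large $n$ and all $x>0$,
$$\Big\|\sum_{t_i\le x}t_iU_iU_i^T\Big\|\le CK+(1+\eta/2)x.\tag{3.12}$$
For a large continuity point $x$, at most $(h(x)+o(1))n$ eigenvalues of $S$ therefore exceed $(1+\eta)x$. Let $n\to\infty$. Since $\eta$ is arbitrary and continuity points are dense, the tail bounds follow.

For the three cases, recall that $L$ increases from $0$ to $2y$.

If $y>1/2$, then $q(r)<q_*$, so $L(q(r))=1-q(r)/r\to1$. Hence $q(r)\to q_*$, which is part 3.

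If $y\le1/2$, then $L<1$ everywhere, and (2.1) forces $q(r)\to\infty$. Thus $L(q(r))\uparrow2y$, which gives part 1.

If $y=1/2$, equation (2.1) reads
$$\chi(r):=\frac{q(r)^2}r=\mathbb E\frac{q(r)q(R)}{q(r)+q(R)}.$$
So $\chi(r)\uparrow\bar q$. By monotonicity, $\chi(r)\le\mathbb E\,q(\min(r,R))\le\sqrt{\chi(r)}\,\mathbb E\sqrt R$. Hence $\bar q\le(\mathbb E\sqrt R)^2$, and part 2 follows. ∎

#### 3.2.3 Proof of Theorem 2.3

**Step 1. A deterministic inequality.** We claim that
$$\sum_i\sigma_i\alpha_i^2+\mathcal D(\alpha)\ge c\gamma_n\sum_i\ell_i\alpha_i^2.\tag{3.13}$$
With $1-\ell_n$ in place of $\gamma_n$ this is immediate. For the other term in $\gamma_n$, let $J'=\{\delta n<j\le2\delta n\}$. By (3.2), $\ell_i\le C\sigma_i$ for $i\le2\delta n$, and $\sigma_j\ge c$ on $J'$. For $i>2\delta n$ and $j\in J'$ we have $\pi_{ij}\pi_{ji}\ge q_{n_0}/(4q_n)$. Averaging $\alpha_i^2\le2(\alpha_i-\alpha_j)^2+2\alpha_j^2$ over $j\in J'$ gives
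$$\sum_{i>2\delta n}\alpha_i^2\le C\frac{q_n}{q_{n_0}}\mathcal D(\alpha)+C\sum_j\sigma_j\alpha_j^2.$$
This proves (3.13).

**Step 2. The spectral gap.** On the hyperplane $\{H:\bar\alpha=0\}$, Lemmas 3.4(b) and 3.5 and (3.13) give
$$\|H\|_F^2-\mathcal Q(H)\ge c\gamma_n\mathcal Q(H)-C\varepsilon\|H\|_F^2.$$
The operator $\mathcal T$ is self-adjoint and positive semidefinite, and $\mathcal T(I)=I$. Since $\varepsilon=o(\gamma_n)$, its second eigenvalue is at most $1-c\gamma_n$. With $k=\lceil C\log n/\gamma_n\rceil$, we obtain
$$\mathcal T^k(H)\preceq(1+n^{-1})\frac{\operatorname{tr}H}p\,I\qquad\text{for all }H\succeq0.\tag{3.14}$$

**Step 3. Two-sided comparison.** By (3.6) and (3.10),
$$\begin{pmatrix}\sum_es_eb_eb_e^T&I\\I&\Omega^{-1}\end{pmatrix}=\sum_e\begin{pmatrix}s_e&1\\1&1/s_e\end{pmatrix}\otimes b_eb_e^T\succeq0.$$
The Schur complement gives $\Omega\preceq\sum_es_eb_eb_e^T$. Also, the Cauchy–Schwarz inequality gives $1/s_e\le\theta\,b_e^T\Omega^{-1}b_e/\|b_e\|^4$. Therefore
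$$\Omega\preceq(1+C\varepsilon)\mathcal T(\Omega),\qquad\Omega^{-1}\preceq(1+C\varepsilon)\mathcal T(\Omega^{-1}).$$
The map $\mathcal T$ preserves $\preceq$, so we may iterate $k$ times and use (3.14). If $\omega_1\le\dots\le\omega_p$ are the eigenvalues of $\Omega$, this gives the first inequality in
$$\frac2{1+C\eta_n}\le\frac1p\sum_l\Big(\frac{\omega_l}{\omega_p}+\frac{\omega_1}{\omega_l}\Big)\le1+\frac{\omega_1}{\omega_p}.$$
The second holds term by term, by convexity. Thus $\omega_1/\omega_p\ge1-C\eta_n$, which proves the theorem up to a scalar factor.

That factor is $1+O(\eta_n)$. Indeed, $\operatorname{tr}V_n^{-1}=p$, while Lemma 3.4 gives
$$\operatorname{tr}W^{-1}=\operatorname{tr}S^{-1}+O(\sqrt p\,\|B\|_F)=p(1+O(\varepsilon)).\qquad∎$$

#### 3.2.4 Proof of Theorem 2.4

**Step 1. Reduction for $y<1/2$.** Here $\gamma_n\ge1-2p/n\ge c$ and $t_n\le2y/(1-2y)+o(1)$. Hence $cI\preceq W\preceq CI$, and Theorem 2.3 gives $\|V_n-W\|\to0$.

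By (3.3), $W=U\Lambda U^T$, where
$$\Lambda=\operatorname{diag}\big(t_i+\tfrac\theta2(1+t_i)\big)-\Lambda_0,\qquad\Lambda_0=\Big(\frac{\theta\sqrt{r_ir_j}}{q_i+q_j}\Big)_{i,j}.$$
We have $\Lambda_0\succeq0$ and $\operatorname{tr}\Lambda_0\le C$. Also $\Lambda\succeq0$, because it is congruent to a graph Laplacian. By Weyl's inequalities, the increasingly ordered eigenvalues of $\Lambda$ satisfy
$$0\le\tau_i\le t_i+C/n,\qquad\sum_i|\tau_i-t_i|\le C.$$
By (3.1), we may replace $W$ by $Z\Lambda Z^T$, which has the law of $\sum_i\tau_iZ_iZ_i^T$.

**Step 2. The bounds.** Let $z_n(m)=-1/m+p^{-1}\sum_i\tau_i/(1+m\tau_i)$. Fix $m_+>1$ and $m_-\in(1-\frac1{2y},0)$. At both points,
$$z_n(m)=-\frac1m+\frac1p\sum_i\varphi_m(\ell_i)+o(1),\qquad\varphi_m(\ell)=\frac{\ell}{1+(m-1)\ell}.$$
The function $\varphi_{m_+}$ is concave on $[0,2p/n]$, and $\varphi_{m_-}$ is convex there. Moreover,
$$\psi(m)=-\frac1m+\frac1{2y^2}\int_0^{2y}\varphi_m(\ell)\,d\ell.$$
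Lemma 3.2(b) thus gives $z_n(m_+)\ge\psi(m_+)-o(1)$ and $z_n(m_-)\le\psi(m_-)+o(1)$.

On each of the intervals $(0,\infty)$ and $(-1/\tau_n,0)$, the function
$$m^2z_n'(m)=1-\frac1p\sum_i\Big(\frac{m\tau_i}{1+m\tau_i}\Big)^2$$
decreases strictly in $|m|$. Also $z_n(0^\pm)=\mp\infty$. So every value below $z_n(m_+)$ or above $z_n(m_-)$ is taken at a point of these intervals where $z_n'>0$. By Lemma 3.1(c), $\operatorname{supp}F_n\subset[z_n(m_+),z_n(m_-)]$.

The spectrum is already known to lie in $[c,C]$. Lemma 3.1(d), with the best choice of $m_\pm$, therefore gives the bounds $a_y$ and $b_y$ in probability. Gaussian concentration of the extreme singular values of $Z\Lambda^{1/2}$ makes them almost sure.

**Step 3. Sharpness.** Let $r_i=2^i$. Since $c\le q_i/r_i\le1$, we have $\ell_i=\theta(i+O(1))$. The empirical law of the $\ell_i$ thus tends to the uniform law on $[0,2y]$. It follows that $F^{V_n}\to F_\nu$, where $z_\nu=\psi$ and $\operatorname{supp}\nu=[0,2y/(1-2y)]$.

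The function $m\psi(m)$ increases strictly on $(0,\infty)$ and vanishes at $m=1$, so $\sup_{m>0}\psi=a_y>0$. Now apply Lemma 3.1(c). If $x>0$ lies below the support of $F_\nu$, then $m(x)>0$, and so $x=\psi(m(x))\le a_y$. If $x$ lies above the support, then $-1/m(x)>2y/(1-2y)$, and so $x\ge b_y$. The support therefore reaches both $a_y$ and $b_y$. This proves part 1.

**Step 4. A large weight.** Assume (R) and $t_n\to\infty$. Since $(1+t_n)U_n^TW^{-1}U_n=\|u_n\|^2\to1$, we have $\|W\|\ge(1-o(1))(1+t_n)$. Lemma 3.3(c) and (3.12) with $x=t_n$ give the matching upper bound. If also $\eta_n\to0$, Theorem 2.3 yields
$$\lambda_{\max}(V_n)\sim1+t_n=\frac{r_n}{q_n}=\frac1{1-\ell_n}.\tag{3.15}$$

**Step 5. The case $y>1/2$.** We have $L(q_n)=\ell_n+o(1)\le1+o(1)$, so $q_n$ is bounded. Then $1-\ell_n=q_n/r_n\to0$, and hence $q_n\to q_*$. By Lemma 3.2(c), $q_{n_0}$ is bounded away from zero, and therefore so is $\gamma_n$. Now (3.15) proves part 3.

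**Step 6. The case $y=1/2$.** Here $q_n\to\infty$. Otherwise, along a subsequence, $\ell_n=1-q_n/r_n\to1$ while $L(q_n)$ stays away from 1. By (1.2),
$$1-\ell_n=\Delta_n+\frac{\bar q_n}{q_n},\qquad\bar q_n=\theta\sum_{j<n}\frac{q_jq_n}{q_j+q_n}.$$
Since $q_j\le r_j$, the moment assumption gives uniform integrability, and so $\bar q_n\to\bar q$. Thus $x=1-\ell_n$ tends to zero, and it is the positive root of
$$x(x-\Delta_n)=\bar q_n/r_n.$$
The derivative of $\log x$ with respect to $\log\bar q_n$ is $(x-\Delta_n)/(2x-\Delta_n)\in(0,1)$. Replacing $\bar q_n$ by $\bar q$ therefore changes the root by a factor $1+o(1)$.

Finally, $\gamma_n^2\ge(1-\ell_n)q_{n_0}/q_n=q_{n_0}/r_n$ and $r_n=O(n^{1/\beta})$. Hence $\eta_n\to0$, and (3.15) proves part 2. ∎

### 3.3 Relationship Between $K_n$ and $V_n$

The matrix $K_n$ has no such transition. W.h.p. $\|X_i-X_j\|^2=(1+O(\varepsilon))(r_i+r_j)$ for all pairs, so
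$$pK_n\preceq(2+o(1))\sum_i\ell_i^0U_iU_i^T,\qquad\ell_i^0=\theta\sum_{j\ne i}\frac{r_i}{r_i+r_j}\le\frac{2p}n.$$
Thus $\|pK_n\|$ is bounded for every $y$ and all radii.

For $V_n$, the score $\ell_i$ is instead the approximate leverage $t_iU_i^TS^{-1}U_i$, and the weight is $\ell_i/(1-\ell_i)$. An observation that dominates all its pairs would have score $2p/n$, whereas a leverage cannot exceed 1. These two constraints meet at $y=1/2$.

The location of the threshold is consistent with the breakdown point $1-\sqrt{1-1/p}\approx1/(2p)$ of [8], which the mass $1/n$ of one observation exceeds when $n<2p$. Theorem 2.4 shows in addition that below the threshold every radius may be changed arbitrarily.

## 4 Examples

The examples below are consequences of the theorems, not simulations.

**Gaussian data.** After a common rescaling of the radii, $R\equiv1$. The limit is the Marčenko–Pastur law with variance parameter $1/(1-y)$. For $y=1/4$ its support is $[1/3,3]$, whereas the worst case over all radii is $[a_y,b_y]\approx[0.28,4.19]$.

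**One large observation.** Let $r_1=\dots=r_{n-1}=1$ and $r_n\to\infty$. Then $L(x)=2yx/(x+1-y)$. For $y>1/2$,
$$\lambda_{\max}(V_n)\sim\frac{2y-1}{1-y}\,r_n.$$
For $n=2p$ and $r_n\le n^a$ with $a<1$, we get $\lambda_{\max}(V_n)\sim\sqrt{2r_n}$.

**Student data with $d>2$ degrees of freedom.** Here $R=d/\chi_d^2$, and $r_n$ has order $n^{2/d}$ in probability.

| Regime | $1-F(x)$ for large $x$ | Order of $\lambda_{\max}(V_n)$ |
|---|---|---|
| $y<1/2$ | $0$ | $1$ |
| $n=2p$ | $\asymp x^{-d}$ | $n^{1/d}$ |
| $y>1/2$ | $\asymp x^{-d/2}$ | $n^{2/d}$ |

The last row also describes the sample covariance matrix, by the argument of Section 3.2.2 with $r_i$ in place of $t_i$.

## 5 Applications

### 5.1 Applications in Statistics

1. **Eigenvalue ratios with unknown center.** For $y<1/2$ and general $\Sigma$, Theorem 2.4 gives $(a_y-o(1))\Sigma\preceq V_n\preceq(b_y+o(1))\Sigma$. Every ratio of eigenvalues of $\Sigma$ is therefore estimated within a factor $b_y/a_y+o(1)$, whatever the center and the radial law.

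2. **Robust principal components.** For $y>1/2$, a large eigenvalue of $V_n$ need not indicate a factor. One large radius produces such an eigenvalue even when $\Sigma=I$.

### 5.2 Future Research Directions

1. **The critical case.** Our formula for $\lambda_{\max}$ at $y=1/2$ uses a moment condition, although Theorem 2.1 does not. We do not determine $\lambda_{\max}$ there for heavier tails.

2. **Independent components.** The proofs use sign symmetry and concentration on the sphere. They do not cover the model of [21] under a fourth moment alone.

3. **Fluctuations.** The rate in Theorem 2.3 is too coarse to identify the fluctuations of the extreme eigenvalues.
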